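# Exact Convergence Rates of the Moment Bounds for Optimal Stopping with Two Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a threshold stopping rule can be bounded from above and below by linear programs in the first $M$ moments of the occupation measures. This paper determines the exact order of both errors for a reflected diffusion on a half-line with two regimes and distinct thresholds. The generators are nondegenerate and do not raise the degree of polynomials, and the reward is affine and nonconstant. If $s$ is the order of contact between value and reward at the lower threshold, one bound has error of order $M^{-s}$ and the other of order $(\log^2M/M)^{s+1}$. The sign of the contact decides which is which. The corresponding semidefinite programs have errors of order $(M\log M)^{-s}$ and $(\log M/M)^{s+1}$, so they save exactly a logarithmic factor in the number of moments. For a perpetual lookback put with distinct optimal thresholds, maximizing the lower LP bound over the thresholds gives the price with an error of exact order $M^{-2}$.

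**Key Words.** optimal stopping, regime switching, linear programming, Hausdorff moment conditions, semidefinite programming, smooth fit, lookback option.

**MSC Classifications.** 60G40, 90C05, 90C22, 41A25.

## 1 Introduction

Several option pricing problems reduce to stopping a process of the form

$$dZ(t)=b_{\iota(t)}(Z(t))\,dt+\sqrt{2a_{\iota(t)}(Z(t))}\,dW(t)+d\xi(t),\tag{1}$$

where $W$ is a Brownian motion, $\iota$ is an independent Markov chain of regimes and $\xi$ reflects $Z$ at $1$. Helmes and Stockbridge [4] treat such problems by linear programming. For given thresholds they impose the adjoint equation and the Hausdorff conditions on finitely many moments, which yields an upper and a lower bound. They then search over the thresholds. With one regime their results are highly accurate. With two regimes they find the results less stable and report the maximum of the lower bound.

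The purpose of this paper is to find the accuracy of these bounds when there are two thresholds $k_1<k_2$. The new feature is that the process can jump into the stopping region. The occupation measure and the stopping measure of the first regime then live on adjacent intervals, $[1,k_1]$ and $[k_1,k_2]$, and one polynomial must serve as test function on both. Let $s$ be the order of the first derivative of the value that jumps at $k_1$. Under Condition 2.1 below, the errors have the following exact orders.

| relaxation with $M$ moments | slower bound | faster bound |
|---|---|---|
| Hausdorff conditions (LP) | $M^{-s}$ | $(\log^2M/M)^{s+1}$ |
| Hankel conditions (SDP) | $(M\log M)^{-s}$ | $(\log M/M)^{s+1}$ |

Thus the LP with $M$ moments is as accurate, up to constants, as the SDP with $M/\log M$ moments. At the optimal thresholds of the lookback put, $s=2$ and the lower bound is the slower one.

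The logarithms have two sources. First, Hausdorff conditions on both sides of $k_1$ make a test function behave near $k_1$ like a polynomial of degree $M/\log M$. Second, an error at $k_1$ is charged in full, while an error to the right of $k_1$ is charged only through its integral. A good test function may therefore overshoot by a power of $M$ in a thin layer.

Moment linear programs for exit problems were introduced by Helmes, Röhl and Stockbridge [3] and studied further in [2]. Lasserre and Prieto-Rumeau [10] replaced the Hausdorff conditions by semidefinite ones and showed that the resulting bounds are more precise. For exit problems without switching, convergence of the semidefinite bounds is proved in [5], an algebraic rate in [13], and a superpolynomial rate for a variant on the ball in [12]. These are upper estimates for smooth value functions. Sharp rates, some with logarithmic factors, have recently been obtained in static polynomial optimization [6, 14]. Approximation by polynomials with nonnegative Bernstein coefficients on a single interval is studied in [7]. We know of no earlier rate for the regime switching programs.

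Two devices below are borrowed. Products of sinc functions go back to Ingham [8] and are related to the fast decreasing polynomials of Ivanov and Totik [9]. Restoring feasibility by adding a strictly feasible function is the method of [12, 13].

The next section formulates the programs and states the main theorem. Sections 3 and 4 prove the lower and upper estimates, and Section 5 treats the threshold search.

## 2 Stochastic Formulation and Moment Relaxations

### 2.1 Formulation of the exit problem

Let $\iota$ take values in $\{1,2\}$ and leave state $i$ at rate $q_i$. Write $i'=3-i$. The discount rate in regime $i$ is $r_i$, the reward is $g$, and $(Z(0),\iota(0))=(z_0,i_0)$.

**Condition 2.1**

i) $a_i$ and $b_i$ are polynomials of degrees at most $2$ and $1$, and $a_i>0$ on $[1,k_2]$.

ii) $q_i>0$, $r_i>0$, and $g$ is affine and nonconstant.

iii) $1<k_1<k_2$ and $1\le z_0<k_{i_0}$.

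**Example 2.2** *Perpetual lookback put.* After the dimension reduction in [4, Proposition 5.1], the geometric Brownian motion model has $a_i=\sigma_i^2z^2/2$, $b_i=-\mu_iz$, $r_i=\lambda_i-\mu_i$ and $g=z-1$, where $0\le\mu_i<\lambda_i$.

Put $I_i=[1,k_i]$ and $I_+=[k_1,k_2]$. For a pair $f=(f_1,f_2)$ define

$$D_if_i=a_if_i''+b_if_i'-(r_i+q_i)f_i,\qquad \mathcal L_if=D_if_i+q_if_{i'}.$$

Let $v_i(z)$ be the expected discounted reward, starting from $(z,i)$, of stopping when first $Z(t)\ge k_{\iota(t)}$. Put $J=v_{i_0}(z_0)$. The pair $v$ is the unique solution, with $v_i\in C(I_2)\cap C^2(I_i)$, of

$$\mathcal L_iv=0\text{ on }I_i,\qquad v_i'(1)=0,\qquad v_i=g\text{ on }[k_i,k_2].$$

The restriction of $v$ to $I_1$ continues to a holomorphic solution $\hat v$ of $\mathcal L_1\hat v=\mathcal L_2\hat v=0$ near $I_2$. Since $\hat v_1'(1)=0\ne g'$, there are an integer $s\ge1$ and a number $\gamma\neq0$ with

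$$(\hat v_1-g)(k_1+x)=\gamma x^s+O(|x|^{s+1}).\tag{2}$$

Smooth fit at $k_1$ means $s\geq2$.

### 2.2 The truncated programs

For $I=[\alpha,\beta]$ define a cone $\mathcal C_M(I)$ of polynomials of degree at most $M$ in one of two ways.

- **LP:** the cone generated by $(z-\alpha)^j(\beta-z)^{M-j}$, $0\le j\le M$. Its dual is described by the Hausdorff conditions.
- **SDP:** all such polynomials that are nonnegative on $I$. Its dual is described by the Hankel conditions.

The variables are linear functionals $m_i\in\mathcal C_M(I_i)^*$ and $n\in\mathcal C_M(I_+)^*$, and numbers $\pi_2,l_1,l_2\ge0$. They represent the occupation measures, the stopping measures of the two regimes, and the local times. The constraints are

$$f_{i_0}(z_0)=n(f_1)+\pi_2f_2(k_2)-\sum_i m_i(\mathcal L_if)-\sum_il_if_i'(1)$$

for all pairs $f$ of polynomials of degree at most $M$. Let $J_M^+$ and $J_M^-$ be the supremum and infimum of $n(g)+\pi_2g(k_2)$. The LP case is the program of [4, Section 5], with the Hausdorff conditions for each measure imposed on its support. The true measures are feasible, so $J_M^-\le J\le J_M^+$.

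Call a pair $f$ of polynomials of degree at most $M$ a *certificate* if

$$-\mathcal L_if\in\mathcal C_M(I_i),\quad f_1-g\in\mathcal C_M(I_+),\quad f_2(k_2)\ge g(k_2),\quad f_i'(1)\le0.$$

Let $\psi_1=\psi_2=C-z$, with $C$ so large that the affine functions $\psi_i$ and $-\mathcal L_i\psi$ are at least $1$ on $I_2$. A large multiple of $\psi$ is a strictly feasible certificate. Conic duality therefore gives

$$J_M^+=\inf\{f_{i_0}(z_0): f\text{ is a certificate}\}.\tag{3}$$

Define two lengths by

$$w_M=\frac{\log^2M}{M}\ \ \text{(LP)},\qquad w_M=\frac{\log M}{M}\ \ \text{(SDP)},\qquad \ell_M=\frac{w_M}{\log^2M}.$$

Throughout, $M$ is large, $c$ and $C$ are positive constants independent of $M$, and $A\asymp B$ means $cB\le A\le CB$.

**Theorem 2.3** *Assume Condition 2.1, and let $s$ and $\gamma$ be given by (2). For either relaxation, if $\gamma>0$ then*

$$J_M^+-J\asymp w_M^{\,s+1},\qquad J-J_M^-\asymp \ell_M^{\,s}.$$

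*If $\gamma<0$, the two orders are interchanged.*

Replacing $g$ by $-g$ interchanges the two errors and changes the sign of $\gamma$. It therefore suffices to treat $J_M^+$ for both signs.

For $I=[\alpha,\beta]$ put

$$\rho_I(z)=\frac{|z-\alpha|+|z-\beta|}{\beta-\alpha}.$$

This function increases with $|\operatorname{Im}z|$ and decreases when $I$ is enlarged. If the Bernstein coefficients of degree $M$ of $p$ on $I$ are bounded by $H$, then $|p|\le H\rho_I^M$.

We use three classical facts [1, 11]. In the first two, $p$ has degree $d$.

- Markov's inequality: $\|p'\|_I\le2d^2\|p\|_I/|I|$.
- The Bernstein–Walsh inequality: $|p|\le\|p\|_I\big(\rho_I+\sqrt{\rho_I^2-1}\big)^d$.
- Bernstein's theorem: if $F$ is holomorphic on an ellipse $\{\rho_I\le t\}$, its Chebyshev sum of degree $d$ approximates $F,F',F''$ within $Ce^{-cd}\sup|F|$ on any smaller confocal ellipse.

## 3 Lower Estimates for the Error

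The constants in Lemma 3.1 and Proposition 3.3 are uniform for $(k_1,k_2)$ in a compact set on which Condition 2.1 holds.

### 3.1 Estimates on the real line

**Lemma 3.1** *Let $f_1,f_2\in W^{2,\infty}(I_2)$ satisfy $\mathcal L_if\le0$ a.e. on $I_i$, $f_i\ge g$ on $[k_i,k_2]$ and $f_i'(1)\le0$. Put $\delta=f_{i_0}(z_0)-J$. Then $0\le f_i-v_i\le C\delta$ on $I_i$, and*

$$\int_{I_i}(k_i-y)|\mathcal L_if|\,dy+\int_{I_+}(k_2-y)(f_1-g)\,dy\le C\delta.$$

*Proof.* Itô's formula gives $e:=f-v\ge0$. Let $\phi_i$ and $\chi_i$ solve the equation $D_iu=0$ with $\phi_i(1)=1$, $\phi_i'(1)=0$, $\chi_i(k_i)=0$ and $\chi_i'(k_i)=-1$. By the maximum principle, $\phi_i\asymp1$ and $\chi_i\asymp k_i-z$ on $I_i$.

The Green function of $-D_i$, with a Neumann condition at $1$ and a Dirichlet condition at $k_i$, therefore satisfies $G_i(z,y)\asymp k_i-\max(z,y)$. Moreover

$$e_i(z)=\int_{I_i}G_i(z,y)\big(|\mathcal L_if|+q_ie_{i'}\big)dy+|f_i'(1)|\frac{\chi_i(z)}{|\chi_i'(1)|}+e_i(k_i)\frac{\phi_i(z)}{\phi_i(k_i)}.$$

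Define

$$\Delta_i=\int_{I_i}(k_i-y)\big(|\mathcal L_if|+q_ie_{i'}\big)dy+|f_i'(1)|+e_i(k_i).$$

Then $c(k_i-z)\Delta_i\le e_i(z)\le C\Delta_i$ on $I_i$. Taking $z=z_0$ gives $\Delta_{i_0}\le C\delta$. Inserting the lower bound for $e_{i'}$ on $I_1$ into $\Delta_i$ gives $\Delta_i\ge c\Delta_{i'}$. Hence $\Delta_1+\Delta_2\le C\delta$, which contains all the assertions. □

### 3.2 Estimates in the complex plane

The next lemma accounts for the difference between the two relaxations.

**Lemma 3.2** *Let $F$ be holomorphic near $\{|z|\le r_0\}$ and satisfy $\log|F(z)|\le B(\operatorname{Im}z)^2/|z|$ for $0<|z|\le r_0$, where $B>0$. Put $R=e^4r_0$. Then, with an absolute constant $C$,*

$$\log|F(z)|\le \frac{CB|z|}{\log(R/|z|)},\qquad 0<|z|\le r_0.$$

*Proof.* By symmetry consider $z=re^{i\theta}$ with $0\le\theta\le\pi$. Put $t=\log(R/r)\ge4$, $\varphi=\theta-\pi/2$ and $\zeta=-iz$. The function

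$$H(z)=\operatorname{Re}\frac{\zeta}{\log(R/\zeta)}=r\,\frac{t\sin\theta-\varphi\sin\varphi}{t^2+\varphi^2}$$

is harmonic on $G=\{0<r<r_0,\ t\sin\theta>2\}$. Since $0\le\varphi\sin\varphi\le\pi/2$, it satisfies $cr\sin\theta/t\le H\le r/t$ on $\overline G\setminus\{0\}$.

On $\partial G\setminus\{0\}$ we have $\sin\theta\le4/t$, and so $\log|F|\le Br\sin^2\theta\le CBH$. Also $|F(0)|\le1$, and $H\to0$ at the origin. The maximum principle gives $\log|F|\le CBH\le CBr/t$ on $G$. Outside $G$ the hypothesis itself gives $\log|F|\le 4Br/t$. □

**Proposition 3.3** *Fix $d>0$. Let $f$ be a certificate with $\delta=f_{i_0}(z_0)-J\le1$, and put $\delta'=\delta+M^{-d}$. Then*

$$|(f_1-\hat v_1)(k_1+x)|\le C\delta'\exp\big(C\log M\sqrt{x/w_M}\big),\qquad0\le x\le w_M.\tag{4}$$

*Proof.* We first show that

$$|f_1(z)|\le M^C\quad\text{for }|z-k_1|\le w_M.\tag{5}$$

By Lemma 3.1, $f_1$ and $f_2$ are bounded on $I_1$.

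Consider the SDP. The polynomial $f_1-g$ is nonnegative on $I_+$, and by Markov's inequality it exceeds half its maximum on a subinterval of length $cM^{-2}$. Lemma 3.1 then gives $|f_1|\le CM^4$ on $I_2$. Since $k_1$ is interior to $I_2$, the Bernstein–Walsh inequality gives $|f_1(z)|\le CM^4e^{CM|z-k_1|}$. This proves (5).

Consider the LP. Each Bernstein basis polynomial on an interval $[\alpha,\beta]$ has integral at least $cM^{-2}$ against $\beta-y$. By Lemma 3.1, the Bernstein coefficients of $-\mathcal L_if$ on $I_i$ and of $f_1-g$ on $I_+$ therefore lie in $[0,CM^2]$. Consequently

$$|\mathcal L_if|\le CM^2\rho_{I_1}^M,\qquad|f_1-g|\le CM^2\rho_{I_+}^M.$$

Fix a small disc about $k_1$. On $I_1$ we have $|f_i'|\le CM^2$ by Markov's inequality. Regard the first bound as a bound on the source of a linear system for $f$, and integrate this system along vertical segments starting on $I_1$. Gronwall's inequality gives $|f_1|\le CM^2\rho_{I_1}^M$ on the left half of the disc.

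Both $\rho_{I_1}-1$ on the left half and $\rho_{I_+}-1$ on the right half are at most $C(\operatorname{Im}z)^2/|z-k_1|$. Lemma 3.2 thus applies to $f_1(k_1+\cdot)/(CM^2)$ with $B=CM$. Since $Mw_M/\log(R/w_M)\le C\log M$, (5) follows.

In both cases $|f_1-\hat v_1|\le M^C\delta'$ on the disc in (5), and $|f_1-\hat v_1|\le C\delta'$ on its left radius. In the disc slit along this radius, the harmonic measure of the circle at $k_1+x$ is $(4/\pi)\arctan\sqrt{x/w_M}$. The maximum principle for $\log|f_1-\hat v_1|$ gives (4). □

*Proof of the lower estimates in Theorem 2.3.* By (3) it suffices to bound $\delta$ from below for certificates with $\delta\le1$. Take $d=s+2$.

Choose $\theta>0$ so small that the right side of (4) is at most $C\delta'\sqrt M$ for $x\le\theta w_M$. By (2) and Lemma 3.1,

$$cw_M^{s+1}\le\int_{k_1}^{k_1+\theta w_M}|\hat v_1-g|\,dy\le C\delta+C\delta'w_M\sqrt M\le C\delta'.$$

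Next, $f_1\ge g$ on $I_+$, so (4) at $x=\ell_M$ gives

$$(g-\hat v_1)(k_1+\ell_M)\le C\delta'.\tag{6}$$

When $\gamma<0$ this yields $\delta'\ge c\ell_M^s$. Finally, $M^{-s-2}$ is of smaller order than both $w_M^{s+1}$ and $\ell_M^s$, so $\delta'$ may be replaced by $\delta$. □

## 4 Construction of Certificates

In this section the origin is moved to $k_1$, and $k_0<0$ denotes the reflecting endpoint. Choose $\kappa\in(0,1]$ such that $a_1a_2$ has no zero on $\Omega=\{\rho_{I_2}\le1+2\kappa\}$. Put $\Omega'=\{\rho_{I_2}\le1+\kappa\}$.

### 4.1 Bernstein coefficients of holomorphic functions

Let $I$ be one of $I_1,I_2,I_+$. Use an affine coordinate on $I$ with range $[0,1]$, which for $I_1$ and $I_+$ vanishes at the origin. Let $x_j$ be the point with coordinate $j/M$, and let $c_j(p)$ be the corresponding Bernstein coefficient of degree $M$. Write $(j)_n=j(j-1)\cdots(j-n+1)$.

**Lemma 4.1** *There are $\theta_0\in(0,1)$ and linear functionals $\Gamma_j$, $0\le j\le M$, with $|\Gamma_jF|\le C\sup_{\Omega'}|F|$ and the following properties.*

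*(a) If $\deg p\le\theta_0M$, then $|c_j(p)-\Gamma_jp|\le e^{-cM}\|p\|_I$.*

*(b) Let $I=I_1$ or $I_+$. Let $F$ be holomorphic on $\Omega$ with $|F(z)|\le He^{\nu|z-x_j|}$, where $\nu\ge1$. Then*

$$|\Gamma_jF-F(x_j)|\le CH\eta e^{C\eta^2},\qquad\eta=\nu\sqrt{|x_j|/M}.$$

*(c) If $I=I_+$, $j\le\kappa M/4$ and $F=\sum F_nz^n$ is entire, then $\Gamma_jF=\sum_{n\le j}F_n|I|^n(j)_n/(M)_n$.*

*Proof.* For $j=0$ and $j=M$ put $\Gamma_jF=F(x_j)$. Otherwise put

$$u=j/M,\qquad U=u(1-u),\qquad\phi(\theta)=1-u+ue^{i\theta},\qquad B_l=\tbinom Mlu^l(1-u)^{M-l}.$$

Let $z(\theta)$ be the complex point with coordinate $ue^{i\theta}/\phi(\theta)$. For $\deg p\le M$ we have $p(z(\theta))\phi^M=\sum_lc_l(p)B_le^{il\theta}$. Define

$$\Gamma_jF=\frac1{2\pi B_j}\int_\Theta F(z(\theta))\,\phi^Me^{-ij\theta}\,d\theta,\qquad\Theta=\Big\{|\theta|\le\pi:\ |\phi|\ge\frac1{1+\kappa}\Big\}.$$

This is real when $F$ is real on the real axis. Since $\rho_I(z(\theta))=1/|\phi|$, the path lies in $\Omega'$. Stirling's formula and the identity $|\phi|^2=1-4U\sin^2(\theta/2)$ give, on $\Theta$,

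$$B_j\ge c(MU)^{-1/2},\qquad|\phi|^M\le e^{-2MU\theta^2/\pi^2},\qquad|z(\theta)-x_j|\le2|I|U|\theta|.$$

The first two inequalities give the bound on $\Gamma_j$.

Integration over all of $[-\pi,\pi]$ would produce $c_j(p)$. Off $\Theta$, the Bernstein–Walsh inequality bounds the integrand by $\|p\|_I\,2^{\theta_0M}(1+\kappa)^{(\theta_0-1)M}$. This proves (a) for small $\theta_0$.

For (b), Cauchy's estimate on discs of radius $c/\nu$ gives

$$|F(z)-F(x_j)|\le CH\nu|z-x_j|e^{\nu|z-x_j|}\quad\text{on }\Omega'.$$

With $t=\theta\sqrt{MU}$ we have $\nu|z(\theta)-x_j|\le C\eta|t|$. Hence

$$|\Gamma_j(F-F(x_j))|\le CH\int_{\mathbb R}\eta|t|e^{C\eta|t|-2t^2/\pi^2}dt\le CH\eta e^{C\eta^2}.$$

The remaining error is absorbed, because $\Gamma_j1=1+O(e^{-cM})$ and $\eta\ge c/M$.

In case (c), $\Theta=[-\pi,\pi]$ and $u<1/2$. Every integer power of $\phi$ is then a power series in $e^{i\theta}$, and termwise integration gives the formula. □

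### 4.2 A cutoff and a corrector

The cutoff will join $\hat v_1$ to $g$ across a layer of width $w$.

**Lemma 4.2** *Let $L\ge\log M$ be an integer, let $L^2/M\le w\le1$, and put $\omega=12L/w$. There are an absolute constant $c_1>0$ and an entire function $T$, with $0\le T\le1$ on $\mathbb R$, such that the following holds. Put $S=1-T$ and*

$$\mathcal E(x)=\exp\big(-c_1L\sqrt{1+|x|/w}-c_1|x|/w\big).$$

*Then for $x\in I_2$ and $\zeta\in\mathbb C$,*

$$\begin{aligned}
|S(x+\zeta)|&\le\mathcal E(x)e^{\omega|\zeta|}&&\text{if }x\le w,\\
|T(x+\zeta)|&\le\mathcal E(x)e^{\omega|\zeta|}&&\text{if }x\ge3w,\\
|T(x+\zeta)|&\le(T(x)+\mathcal E(0))e^{\omega|\zeta|}&&\text{for all }x.
\end{aligned}$$

*Proof.* Write $\operatorname{sinc}t=(\sin t)/t$ and $m(t)=\operatorname{sinc}(\min(|t|,1))\ge1/2$. The function $\operatorname{sinc}$ is the characteristic function of the uniform law on $[-1,1]$. For real $t$ it follows that

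$$|\operatorname{sinc}(t+\zeta)|\le m(t)+e^{|\zeta|}-1\le m(t)e^{2|\zeta|}.$$

Let $\alpha$ run through the numbers $L^2/(L+n)^2$, $n\ge0$, and $1/n$, $1\le n\le M$. Their sum is at most $3L$. Define

$$K(z)=\prod_\alpha\operatorname{sinc}^2(\alpha z/w),\qquad K^*(t)=\prod_\alpha m(\alpha t/w)^2.$$

Then $|K(t+\zeta)|\le K^*(t)e^{\omega|\zeta|}$, and $K^*=K$ on $[-w,w]$. Since $K(0)=1$, Cauchy's estimate gives $A:=\int_{\mathbb R}K\ge c/\omega$.

For $y\ge1$, at least $L\sqrt y+\min(y,M)$ of the numbers $\alpha y$ are at least $1/4$. Each of these contributes to $K^*(yw)$ a factor at most $e^{-c_0}:=\operatorname{sinc}^2(1/4)$. Therefore, for $1\le y\le M$,

$$\frac1A\int_{yw}^\infty K^*\le CL\int_y^\infty e^{-c_0L\sqrt t-c_0\min(t,M)}dt\le\tfrac12e^{-c_0L\sqrt y/2-c_0y}.$$

Set $T(z)=A^{-1}\int_0^\infty K(z-2w+t)\,dt$. Then $S$ is the same integral over $t<0$.

If $x\le w$ or $x\ge3w$, then $y=|x-2w|/w$ satisfies $1\le y\le M$ and $1+|x|/w\le4y$. This gives the first two inequalities with $c_1=c_0/4$. The third follows because $K^*=K$ on $[-w,w]$. □

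The corrector is bounded and concave on the negative axis and grows rapidly on the positive axis.

**Lemma 4.3** *There is an entire function $\Phi=\sum\Phi_n\zeta^n$, with real coefficients and $\Phi_n>0$ for $n\ge3$, such that for all $\xi\in\mathbb C$:*

*(a) for $t\le0$, we have $-\Phi''(t)\asymp(1+|t|)^{-3}$ and*

$$|\Phi^{(n)}(t+\xi)|\le C(1+|t|)^{-1-n}e^{C_0|\xi|/\sqrt{1+|t|}},\qquad n=0,1,2;$$

*(b) for $t\ge0$, we have $|\Phi(t+\xi)|\le C\Phi^*(t)e^{C_0|\xi|/\sqrt{1+t}}$, where $\Phi^*(t)=(1+t)^{-4}e^{4\sqrt t}$. Moreover $\Phi(t)\asymp\Phi^*(t)$ for large $t$.*

*Proof.* Put

$$Q(\zeta)=\sum_{n\ge0}\frac{\zeta^n}{(2n+3)!}=\frac{\sinh\sqrt\zeta-\sqrt\zeta}{\zeta^{3/2}},\qquad Y(\zeta)=(\zeta-1)Q(\zeta)^4,$$

and let $\Phi(\zeta)=\int_0^\infty y\,Y(\zeta-y)\,dy$. On the negative axis $Q(t)\asymp(1+|t|)^{-1}$. Everywhere

$$|Y(\zeta)|\le C(1+|\zeta|)^{-3}e^{4|\operatorname{Re}\sqrt\zeta|}.$$

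Thus $\Phi$ is entire and $\Phi''=Y$.

For real $t$, the square roots can be chosen so that

$$d:=|\sqrt{t+\xi}-\sqrt t|\le\min\big(\sqrt{|\xi|},\,|\xi|/\sqrt{|t|}\big)\le1+2|\xi|/\sqrt{1+|t|}.$$

If $t\le0$, then $|\operatorname{Re}\sqrt{t+\xi}|\le d$ and $1+|t|\le Ce^{2d}(1+|t+\xi|)$. This proves (a) for $n=2$. Integration gives the cases $n=1$ and $n=0$.

Coefficientwise $Q'\le Q/20$, and hence $(Q^4)'\le Q^4/5$. The coefficients of $Q^4$ therefore decrease strictly, which gives $\Phi_n>0$ for $n\ge3$.

As $t\to\infty$, $Y(t)\sim e^{4\sqrt t}/(16t^5)$, so $\Phi(t)\asymp\Phi^*(t)$. Finally $|\Phi(t+\xi)|\le\sum|\Phi_n|(t+|\xi|)^n\le C\Phi^*(t+|\xi|)$. The bound on $d$, applied with $|\xi|$ in place of $\xi$, gives (b). □

### 4.3 The certificate

**Proposition 4.4** *Put $\delta=(\log^2M/M)^{s+1}$ if $\gamma>0$, and $\delta=M^{-s}$ if $\gamma<0$. There is an LP certificate $p$ with*

$$p_{i_0}(z_0)-J\le C\delta,\qquad\sup_{\Omega'}|p_i|\le e^{CM/\log M}.$$

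*Proof.* **Step 1: parameters.** Fix $N\ge1$ with $c_1N\ge2(s+4)$, and put

$$L=\lceil N\log M\rceil,\qquad w=\Lambda L^2/M,\qquad X=\varepsilon M.$$

The constant $\Lambda$ is chosen large, and then $\varepsilon$ is chosen small. The $O(\delta)$ terms below may depend on these choices. The constants that determine the choices do not.

Since $\sqrt{Xx}=\sqrt{\varepsilon\Lambda}\,L\sqrt{x/w}$, we may arrange that

$$\begin{aligned}
&\Phi^*(Xx)\le\sqrt M&&(0\le x\le3w),\\
&\mathcal E(x)\max\big(1,\Phi^*(Xx^+)\big)\le M^{-s-4}e^{-c_1|x|/w}&&(x\in I_2).
\end{aligned}\tag{7}$$

Put $\nu_1(x)=C_0X/\sqrt{1+X|x|}$ and $\nu(x)=\omega+\nu_1(x)$. These lie between $1$ and $CM$, and

$$\frac{\nu_1(x)^2|x|}M\le C_0^2\varepsilon,\qquad\frac{\nu(x)^2|x|}M\le2C_0^2\varepsilon+\frac{288|x|}{\Lambda w}.\tag{8}$$

Call $F$ *negligible at $x$* if

$$|F(z)|\le CM^{-s-2}e^{-c_1|x|/w}e^{\nu(x)|z-x|}\quad\text{on }\Omega.$$

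For large $\Lambda$, Lemma 4.1(b) and (8) show that $\Gamma_jF=O(\delta)$ whenever $F$ is negligible at $x_j$.

**Step 2: a holomorphic candidate.** Let $h=0$ if $\gamma>0$, and $h(z)=\delta\Phi(Xz)$ if $\gamma<0$. Put

$$P=\hat v_1-g+h=P_0+P_1,\qquad P_0=\gamma z^s+h,\qquad|P_1(z)|\le C|z|^{s+1}\text{ on }\Omega.$$

Define

$$f_1=g+TP=\hat v_1+h-SP.$$

Let $f_2$ solve $D_2f_2=-q_2f_1$ with $f_2'(k_0)=0$ and $f_2(k_2)=g(k_2)$. Then $\mathcal L_2f=0$. Both components are holomorphic on $\Omega$ and bounded there by $e^{C(\omega+\sqrt M)}\le e^{CM/\log M}$.

By (7) and Lemmas 4.2 and 4.3, $TP$ is negligible at $x\ge3w$, and $SP$ and $SP_0$ are negligible at $x\le w$. The bound for $SP$ has a spare factor $M^{-2}$ and holds on a slightly larger ellipse. By Cauchy's estimate, $(SP)'$ and $(SP)''$ are also negligible at $x\le w$.

It follows that $f_1-v_1=O(\delta)$ on $I_1$ and $f_1'(k_0)=O(\delta)$. Also

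$$\int_{I_+}|f_1-g|\le Cw(w^s+\delta\sqrt M)+CM^{-s-2}\le C\delta.$$

The function $f_2-v_2$ solves a boundary value problem with homogeneous boundary conditions and source $-q_2(f_1-v_1)$. The Green representation gives $\|f_2-v_2\|_{C^1(I_2)}\le C\delta$. In particular, $f_{i_0}(z_0)-J=O(\delta)$.

**Step 3: on $I_+$, we have $\Gamma_j(f_1-g)\ge-C\delta$.** For $x_j\ge3w$ this holds because $TP$ is negligible. For $x_j\le3w$,

$$|TP_1(z)|\le Cw^{s+1}e^{2\omega|z-x_j|},$$

so $\Gamma_j(TP_1)=O(\delta)$. It remains to treat $TP_0$.

Suppose $x_j\le w$. Then $\Gamma_j(TP_0)=\Gamma_jP_0+O(\delta)$, and Lemma 4.1(c) applies to $P_0$. If $\gamma>0$, it gives $\Gamma_jP_0\ge0$. If $\gamma<0$, only the terms of degrees $0,1,2$ and $s$ can be negative. Keeping these and the term of degree $s+3$ gives

$$\Gamma_jP_0\ge\delta\big(c\,(j)_{s+3}-C(1+j)^{s+2}\big)\ge-C\delta.$$

Suppose $w\le x_j\le3w$. Then

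$$0<P_0(x_j)\le C,\qquad|P_0(z)|\le CP_0(x_j)e^{\nu(x_j)|z-x_j|}.$$

For $\gamma>0$ this is immediate. For $\gamma<0$ it follows from Lemma 4.3(b), because $h(x_j)\ge\delta M^c$ dominates $w^s$. By Lemma 4.2,

$$|TP_0(z)|\le C\big(T(x_j)+\mathcal E(0)\big)P_0(x_j)e^{2\nu(x_j)|z-x_j|}.$$

By (8), the corresponding $\eta$ is as small as we please when $\Lambda$ is large and $\varepsilon$ is small. Lemma 4.1(b) therefore gives

$$\Gamma_j(TP_0)\ge T(x_j)P_0(x_j)-\tfrac12\big(T(x_j)+\mathcal E(0)\big)P_0(x_j)\ge-C\delta.$$

**Step 4: on $I_1$, we have $\Gamma_j(-\mathcal L_1f)\ge-C\delta$.** Put $u=f_2-\hat v_2$. Then

$$-\mathcal L_1f=-D_1h+D_1(SP)-q_1u,\qquad D_2u=-q_2(h-SP).$$

The term $D_1(SP)$ is negligible at $x_j$.

By Step 2, $u(x_j)$ and $u'(x_j)$ are $O(\delta)$. Variation of constants along segments from $x_j$ writes $u$ as a sum of two functions. One is bounded by $C\delta e^{\nu_1(x_j)|z-x_j|}$ and the other is negligible. Hence $\Gamma_ju=O(\delta)$.

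If $\gamma>0$, this completes the step. If $\gamma<0$, put $y=X(1+X|x_j|)^{-3/2}$. By Lemma 4.3(a), the function $-a_1h''$ is at least $c\delta y^2$ at $x_j$, and it is bounded on $\Omega$ by $C\delta y^2e^{\nu_1(x_j)|z-x_j|}$. For small $\varepsilon$, Lemma 4.1(b) and (8) give $\Gamma_j(-a_1h'')\ge c\delta y^2/2$.

In the same way, $|\Gamma_j(b_1h')|\le C\delta y$ and $|\Gamma_jh|\le C\delta$. Thus

$$\Gamma_j(-D_1h)\ge\delta\big(cy^2/2-Cy-C\big)\ge-C\delta.$$

**Step 5: passage to polynomials.** Let $\tilde p$ be the Chebyshev sum of $f$ on $I_2$ of degree $\lfloor\theta_0M\rfloor$. Since $f$ is bounded by $e^{CM/\log M}$ on $\Omega$, the difference $\tilde p-f$ and its first two derivatives are $O(e^{-cM})$ on $\Omega'$.

Apply Lemma 4.1(a), Steps 3 and 4, and the identity $\mathcal L_2f=0$. They show that all Bernstein coefficients of $-\mathcal L_i\tilde p$ on $I_i$, and of $\tilde p_1-g$ on $I_+$, are at least $-C\delta$. The boundary inequalities also hold up to $O(\delta)$.

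The Bernstein coefficients of an affine function are its values at the points $x_j$. Hence $p=\tilde p+C\delta\psi$ is the required certificate. □

*Proof of the upper estimates in Theorem 2.3.* The LP case follows from (3) and Proposition 4.4.

For the SDP, apply Proposition 4.4 with $M'=\lfloor\theta M\log M\rfloor$ in place of $M$. The resulting pair $p$ satisfies the certificate inequalities pointwise, and it is bounded by $e^{C\theta M}$ on $\Omega'$. For small fixed $\theta$, its Chebyshev sum of degree $M$ differs from it by $O(e^{-cM})$ in $C^2(I_2)$. Adding $Ce^{-cM}\psi$ gives an SDP certificate of degree $M$.

Since $\log^2M'/M'\asymp\log M/M$ and $1/M'\asymp1/(M\log M)$, the theorem follows. □

**Remark 4.5** If $k_1=k_2$, or if there is only one regime, $v$ itself is holomorphic near $I_2$. Step 5 applied to $v$ then bounds both errors by $Ce^{-cM}$. The algebraic rates in Theorem 2.3 are caused entirely by the separation of the thresholds.

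## 5 The Lookback Option with Regime Switches

We return to the original coordinates and to Example 2.2, and we display the dependence on $k=(k_1,k_2)$. Let $V_i(z)$ be the value function of the optimal stopping problem, and put $V^*=V_{i_0}(z_0)$.

As in [4], we assume that a threshold rule $k^*$ is optimal from every starting point. We also assume that $1<k_1^*<k_2^*$ and $z_0<k_{i_0}^*$. Let $\mathcal S$ be a compact set of pairs that satisfy Condition 2.1(iii), with $k^*\in\mathcal S$.

**Theorem 5.1** *Under these assumptions, for either relaxation,*

$$V^*-J_M^-(k^*)\asymp\ell_M^2,\qquad J_M^+(k^*)-V^*\asymp w_M^3,\qquad V^*-\sup_{k\in\mathcal S}J_M^-(k)\asymp\ell_M^2.$$

*Every $k\in\mathcal S$ with $J_M^-(k)\ge J_M^-(k^*)$ satisfies $|k-k^*|\le C\ell_M$.*

*Proof.* Put $W_i=V_i-g\ge0$. In the original variables, with initial price $1$, $z$ is the initial value of the running maximum. The discounted payoff is $1$-Lipschitz in $z$, so $W_i$ is nonincreasing.

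Smooth fit $W_i'(k_i^*)=0$ holds. Otherwise $V_i$ would have a convex corner, and the local time term in the Itô–Tanaka formula would contradict the supermartingale property of the discounted value.

A direct computation gives

$$\mathcal L_iV=D_iW_i+\varphi_i,\qquad\varphi_i(z)=-\mu_i-\lambda_i(z-1)+q_iW_{i'}(z).$$

The function $\varphi_i$ is strictly decreasing. Suppose $\varphi_i(k_i^*)\ge0$. Then $D_iW_i<0$ to the left of $k_i^*$, with zero Cauchy data at $k_i^*$. This forces $W_i<0$ nearby, which is impossible. Hence $\varphi_i(k_i^*)<0$, and

$$W_i''(k_i^*-)=-\varphi_i(k_i^*)/a_i(k_i^*)>0.$$

At $k^*$ we therefore have $s=2$ and $\gamma>0$. Theorem 2.3 gives the first two assertions.

We have also shown that $W_i(z)\ge c(k_i^*-z)^2$ for $z\le k_i^*$, and that $\mathcal L_iV\le-c$ for $z>k_i^*$. Apply Lemma 3.1 to $f=V$ with thresholds $k\in\mathcal S$. If $k_i<k_i^*$, use its bound on $(f_i-v_i)(k_i)=W_i(k_i)$. If $k_i>k_i^*$, use its bound on the integral of $|\mathcal L_iV|$. The result is

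$$V^*-J(k)\ge c|k-k^*|^2.\tag{9}$$

Since $J_M^-(k)\le J(k)$, the last assertion follows from (9) and the first assertion.

It remains to show that $V^*-J_M^-(k)\ge c\ell_M^2$ uniformly on $\mathcal S$. Fix a small $\theta>0$. For $|k-k^*|\ge\theta\ell_M$ the inequality follows from (9).

Now let $|k-k^*|<\theta\ell_M$. The function $\hat v_1$ depends smoothly on $k$, because its coefficients in a fundamental system solve a nonsingular linear system with smooth entries. With $\gamma$ denoting the coefficient in (2) at $k^*$, we obtain

$$(\hat v_1-g)(k_1+\ell_M)\ge\tfrac12\gamma\ell_M^2-C|k-k^*|\ell_M\ge\tfrac14\gamma\ell_M^2.$$

Inequality (6), applied to the reward $-g$ with $d=4$, bounds the left side by $C\big(J(k)-J_M^-(k)+M^{-4}\big)$. Since $M^{-4}=o(\ell_M^2)$ and $J(k)\le V^*$, the proof is complete. □

For the Hausdorff program, the search procedure of [4] thus underestimates the price by an amount of exact order $M^{-2}$, and it locates the thresholds within $O(1/M)$. At $k^*$ the upper bound has the smaller error, of order $(\log M)^6/M^3$.

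These statements are asymptotic and concern the exact optimal values of the programs. They do not address rounding errors, leading constants, or models with more than two regimes.
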